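\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\LTLFO}{\ensuremath{\mathrm{LTL}^{\mathrm{FO}}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\step}{\delta_{\rightarrow}}
\newcommand{\spawn}{\delta_{\downarrow}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\good}{good}
\DeclareMathOperator{\bad}{bad}

\begin{document}

\title{Short proofs for first-order monitoring\\ with spawning automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives simpler proofs of the central results of Bauer, K\"uster
and Vegliach on monitoring \LTLFO, a temporal logic with computable
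functions and relations whose quantifiers range over the current event.
These results say that the prefix problem is undecidable, that the spawning
automaton of a sentence accepts exactly its infinite models, and that the
resulting monitor is sound. We obtain undecidability directly from the
halting problem, for one fixed sentence and one fixed structure with a
computable function. Soundness follows from a single run, the one that lists
the true subformulae, and does not depend on the correctness of the automaton.
Correctness needs one more fact, whose proof makes no use of the temporal
semantics: accepting runs never contradict each other.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In runtime verification, a \emph{monitor} reads the events of a system as they
occur and compares them with a specification. An \emph{anticipatory} monitor
tries to recognise the moment at which the outcome is settled, that is, at
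which all continuations satisfy the specification or all violate it. For
propositional LTL this can be done exactly (cf.\ \cite{BLS}).

Bauer, K\"uster and Vegliach \cite{BKV} studied the same task for a
first-order logic, \LTLFO. Their answer has a negative and a positive part.
No algorithm recognises all settled outcomes \cite[Theorem~5]{BKV}. However,
every sentence can be translated into an equivalent \emph{spawning automaton}
\cite[Theorem~6]{BKV}, and these automata yield a monitor whose verdicts are
always right \cite[Theorem~7]{BKV}. We prove all three statements for the
whole logic, and for the same automata and the same monitor.

The original proof of the positive part rests on a lemma that relates
\emph{every} accepting run to the semantics, by a nested induction on
quantifier depth and formula structure. A second induction constructs
accepting runs, and soundness of the monitor is derived from both. We avoid
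that lemma by two observations.

The first is that a monitor gives a verdict only when it has discarded all
runs of some automaton. To prove soundness it is therefore enough to name one
run that survives, and the run that lists the true subformulae does. The
meaning of the other runs is irrelevant. The second is that, once the automata
for $\varphi$ and $\neg\varphi$ are known to accept their models, correctness
amounts to their having no input in common. This is a property of the automata
alone, and it follows by considering a shortest formula on which two accepting
runs disagree.

For the negative part, we replace the two reductions of \cite{BKV} by one,
based on the fact that a function maps every finite set into itself only if it
is the identity. The only outside result we use is that the set of Turing
machines that do not halt on the empty tape is not recursively enumerable.

The logic is recalled in \S\ref{sec:logic} and undecidability is proved in
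\S\ref{sec:undec}. Automata and monitor are treated in \S\ref{sec:mon}, and
earlier work in \S\ref{sec:related}. The theorems are proved where they are
stated, and the two lemmas in the appendix.

\section{\LTLFO: definitions and notation}
\label{sec:logic}

The definitions are those of \cite{BKV}, in lighter notation. A signature has
finitely many sorts, function symbols, \emph{uninterpreted} predicate symbols
$p$ and \emph{interpreted} predicate symbols $r$. Formulae are the well-sorted
expressions generated by
\[
\varphi ::= p(\bt) \mid r(\bt) \mid \neg\varphi \mid \varphi\wedge\varphi
\mid \X\varphi \mid \varphi\U\varphi \mid \forall\bx:p.\ \varphi ,
\]
where $\bt$ is a tuple of terms and $\bx$ a tuple of variables. We identify
$\neg\neg\varphi$ with $\varphi$, and write $\depth(\varphi)$ for the maximal
number of nested quantifiers in $\varphi$.

A \emph{structure} $\fA$ assigns a non-empty, at most countable domain to each
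sort, a computable function to each function symbol, and a computable relation
to each interpreted predicate symbol. An \emph{action} is a pair $(p,\bd)$,
where $\bd$ is a tuple of domain elements of the sorts required by $p$. An
\emph{event} is a finite set of actions, and a \emph{letter} is a pair
$(\fA,\sigma)$ of a structure and an event over it. A \emph{trace} (a temporal
structure in \cite{BKV}) is a sequence of letters whose structures share their
domains and functions. The relations may vary. Throughout, $u$ is a non-empty
finite trace, $w=w_0w_1\ldots$ is an infinite trace, and
$w^i=w_iw_{i+1}\ldots$ is its $i$th suffix.

Let $v$ be a valuation of the free variables. The atom $p(\bt)$ is \emph{true
in} $(\fA,\sigma)$ under $v$ if $(p,\bd)\in\sigma$, where $\bd$ is the value of
$\bt$. The atom $r(\bt)$ is true there if $\bd\in r^{\fA}$. The relation
$(w,v)\models\varphi$ evaluates atoms in $w_0=(\fA,\sigma)$, treats $\neg$ and
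$\wedge$ classically, and satisfies
\[
\begin{array}{lcl}
(w,v)\models\X\chi &\text{ iff }& (w^1,v)\models\chi,\\
(w,v)\models\chi\U\eta &\text{ iff }& \text{for some $k$, }(w^k,v)\models\eta
  \text{ and }(w^j,v)\models\chi\text{ for all }j<k,\\
(w,v)\models\forall\bx:p.\ \chi &\text{ iff }&
  (w,v[\bx\mapsto\bd])\models\chi\text{ for all }(p,\bd)\in\sigma .
\end{array}
\]
For sentences we omit $v$.

\begin{definition}
Let $\varphi$ be a sentence. We write $u\in\good(\varphi)$ if every infinite
trace that begins with $u$ satisfies $\varphi$, and $u\in\bad(\varphi)$ if none
does. The \emph{prefix problem} asks, given $\varphi$ and $u$, whether
$u\in\good(\varphi)$ (resp.\ $u\in\bad(\varphi)$).
\end{definition}

\section{Undecidability of monitoring}
\label{sec:undec}

Take a signature with one sort, a unary uninterpreted predicate symbol $p$ and
a binary function symbol $h$. Let $\fN$ have domain $\mathbb{N}_0$ and
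interpret $h$ as the computable function
\[
h(e,n)=\begin{cases}
n+1 & \text{if the $e$th Turing machine halts on the empty tape within $n$ steps,}\\
n & \text{otherwise.}
\end{cases}
\]
Let $u_e$ be the trace whose only letter is $(\fN,\{(p,e)\})$, and put
\[
\theta \;=\; \forall y:p.\ \X\ \forall x:p.\ p(h(y,x)).
\]

\begin{theorem}
\label{thm:undec}
The prefix problem for \LTLFO\ is undecidable. In fact, the set
$\{e\mid u_e\in\good(\theta)\}=\{e\mid u_e\in\bad(\neg\theta)\}$ is not
recursively enumerable.
\end{theorem}

\begin{proof}
An infinite trace that begins with $u_e$ satisfies $\theta$ iff the set
$P=\{n\mid (p,n)\text{ is in its second event}\}$ is closed under
$n\mapsto h(e,n)$. Every finite $P$ occurs in such a trace. If machine $e$
never halts, the map is the identity and every $P$ is closed. If it halts
within $n$ steps, $P=\{n\}$ is not closed. Hence $u_e\in\good(\theta)$ iff
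machine $e$ never halts. \qed
\end{proof}

\section{Monitoring \LTLFO}
\label{sec:mon}

By Theorem~\ref{thm:undec}, a sound monitor must miss some good and some bad
prefixes. We now recall the automata and the monitor of \cite{BKV} and show
that they are correct and sound, respectively.

\subsection{Spawning automata construction}

Let $\cl(\varphi)$ be the least set that contains $\varphi$, is closed under
negation, and contains the operands of each of its members of the form
$\chi\wedge\eta$, $\X\chi$ or $\chi\U\eta$. Thus the closure does not descend
below a quantifier. For a formula $\varphi$ and a valuation $v$, the
\emph{spawning automaton} $\cA_{\varphi,v}$ is defined by recursion on
$\depth(\varphi)$. In the following conditions, all formulae range over
$\cl(\varphi)$.

A \emph{state} is a set $q\subseteq\cl(\varphi)$ such that
\begin{itemize}
\item $q$ contains exactly one of $\psi$ and $\neg\psi$;
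\item $\chi\wedge\eta\in q$ iff $\chi\in q$ and $\eta\in q$;
\item $\eta\in q$ implies $\chi\U\eta\in q$, which in turn implies $\chi\in q$
or $\eta\in q$.
\end{itemize}
It is \emph{initial} if $\varphi\in q$. For states $q,q'$ and a letter
$a=(\fA,\sigma)$, we have $q'\in\step(q,a)$ iff
\begin{description}
\item[(R1)] an atom belongs to $q$ iff it is true in $a$ under $v$;
\item[(R2)] $\X\chi\in q$ iff $\chi\in q'$;
\item[(R3)] $\chi\U\eta\in q$ iff $\eta\in q$, or both $\chi\in q$ and
$\chi\U\eta\in q'$.
\end{description}
The \emph{obligation} $\spawn(q,a)$ is a positive Boolean formula whose
variables are automata. It is the conjunction of the following \emph{clauses}:
\begin{description}
\item[(S1)] the one-element clause $\cA_{\chi,v[\bx\mapsto\bd]}$, for each
$(\forall\bx:p.\ \chi)\in q$ and each $(p,\bd)\in\sigma$;
\item[(S2)] the clause
$\bigvee_{(p,\bd)\in\sigma}\cA_{\neg\chi,v[\bx\mapsto\bd]}$, for each
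$\neg(\forall\bx:p.\ \chi)\in q$.
\end{description}
An empty clause is $\bot$ and an empty conjunction is $\top$. All automata in
these clauses belong to formulae of smaller depth than $\varphi$. In
particular, there are no clauses if $\depth(\varphi)=0$.

\begin{definition}
A \emph{run} of $\cA_{\varphi,v}$ over $w$ is a sequence $\rho$ of states such
that $\rho(0)$ is initial and $\rho(i+1)\in\step(\rho(i),w_i)$ for all $i$. It
is \emph{locally accepting} if, for each $\chi\U\eta\in\cl(\varphi)$, it
visits
\[
F_{\chi\U\eta}=\{q\mid \eta\in q\text{ or }\chi\U\eta\notin q\}
\]
infinitely often. It is \emph{accepting} if in addition, for all $i$, every
clause of $\spawn(\rho(i),w_i)$ contains an automaton that accepts $w^i$. An
automaton \emph{accepts} a trace if it has an accepting run over it.
\end{definition}

In \cite{BKV} the additional condition asks for a set of automata that
satisfies the obligation and whose members all accept $w^i$. For a conjunction
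of positive clauses this is the same condition.

Our first lemma reads the construction as a transcript of the semantics. Its
proof needs no induction.

\begin{lemma}
\label{lem:truth}
Suppose $(w,v)\models\varphi$, and let
$\rho(i)=\{\psi\in\cl(\varphi)\mid(w^i,v)\models\psi\}$. Then $\rho$ is a
locally accepting run of $\cA_{\varphi,v}$ over $w$, and every clause of
$\spawn(\rho(i),w_i)$ contains some $\cA_{\psi,v'}$ with
$(w^i,v')\models\psi$.
\end{lemma}

\begin{proof}[Idea]
Each requirement restates the meaning of one connective.
\end{proof}

The second lemma concerns the automata only. Let $\rho$ and $\rho'$ be
accepting runs of $\cA_{\varphi,v}$ and $\cA_{\varphi',v}$ over the same trace.
The valuation is the same for both, but $\varphi$ and $\varphi'$ may differ. We
say that the runs \emph{conflict on} $\psi$ if, for some $i$, one of $\rho(i)$
and $\rho'(i)$ contains $\psi$ and the other contains $\neg\psi$.

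\begin{lemma}
\label{lem:conflict}
Accepting runs never conflict.
\end{lemma}

\begin{proof}[Idea]
A conflict either produces a conflict on a shorter formula, or concerns a
$\U$-formula and persists forever, which local acceptance forbids.
\end{proof}

\begin{theorem}
\label{thm:correct}
For every formula $\varphi$, valuation $v$ and infinite trace $w$, the
automaton $\cA_{\varphi,v}$ accepts $w$ iff $(w,v)\models\varphi$.
\end{theorem}

\begin{proof}
The ``if'' direction is an induction on $\depth(\varphi)$. The automata
$\cA_{\psi,v'}$ supplied by Lemma~\ref{lem:truth} accept $w^i$ by the induction
hypothesis, so the run $\rho$ of that lemma is accepting.

Now let $(w,v)\not\models\varphi$. By the first part, $\cA_{\neg\varphi,v}$ has
an accepting run over $w$. Any accepting run of $\cA_{\varphi,v}$ over $w$
would conflict with it on $\varphi$ at position $0$, contrary to
Lemma~\ref{lem:conflict}. \qed
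\end{proof}

\subsection{Monitor construction}

The monitor consists of two mutually recursive algorithms. We give them as in
\cite{BKV}, except that the ten steps of Algorithm~T are grouped into four.

\medskip\noindent
\textbf{Algorithm M} (\emph{Monitor}). The instance $M_{\varphi,v}$ starts
$T_{\varphi,v}$ and $T_{\neg\varphi,v}$ and passes every letter to both. If
the former reports ``no runs'', it outputs $\bot$ and stops. Otherwise, if the
latter reports ``no runs'', it outputs $\top$ and stops. Otherwise it outputs
``?'' and waits for the next letter.

\medskip\noindent
\textbf{Algorithm T} (\emph{Track runs}). The instance $T_{\varphi,v}$ keeps a
buffer of entries $(q,L)$, where $q$ is a state of $\cA_{\varphi,v}$ and $L$ a
list of obligations. At the start there is one entry, with an empty list, for
each initial state. A letter $a$ is processed as follows.
\begin{description}
\item[T1.] [Extend.] Replace each entry $(q,L)$ by the entries $(q',L')$ with
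$q'\in\step(q,a)$, where $L'$ is $L$ extended by $\spawn(q,a)$. Start a
submonitor $M_{\psi,v'}$ for each $\cA_{\psi,v'}$ in a new obligation.
\item[T2.] [Substitute.] Pass $a$ to all running submonitors, including the
new ones. If a submonitor outputs $\top$ or $\bot$, substitute this value for
its automaton in its obligation.
\item[T3.] [Delete.] Delete every entry that has an obligation equivalent to
$\bot$, and drop obligations equivalent to $\top$ from the lists. Optionally,
delete entries whose run cannot be extended to a locally accepting run over
any continuation of the input.
\item[T4.] [Report.] If the buffer is empty, report ``no runs'' and stop.
\end{description}

The optional test occurs in the prose description in \cite{BKV} but not in the
numbered steps, so we cover both readings. Each letter is processed in finite
time, because events are finite, atoms are computable, and submonitors have
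smaller depth. Observe that an obligation becomes equivalent to $\bot$ only if
it has a clause in which every automaton has been replaced by $\bot$.

\begin{theorem}
\label{thm:sound}
Let $\varphi$ be a sentence. If $M_\varphi$ outputs $\top$ on reading $u$, then
$u\in\good(\varphi)$. If it outputs $\bot$, then $u\in\bad(\varphi)$.
\end{theorem}

\begin{proof}
We show by induction on $\depth(\varphi)$, for arbitrary formulae:
\[
\text{if }(w,v)\models\varphi,\text{ then $T_{\varphi,v}$ never reports
``no runs'' while reading $w$.}\tag{$*$}
\]
Take the run $\rho$ of Lemma~\ref{lem:truth}. Every clause of
$\spawn(\rho(i),w_i)$ contains some $\cA_{\psi,v'}$ with
$(w^i,v')\models\psi$. Its submonitor reads $w^i$, so by the induction
hypothesis it never outputs $\bot$. Hence no obligation of $\rho$ ever becomes
equivalent to $\bot$. The optional test does not apply to $\rho$ either, since
$\rho$ is locally accepting. The entry that follows $\rho$ through step T1 is
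thus never deleted, which proves $(*)$.

If $M_\varphi$ outputs $\bot$ on reading $u$, then $T_\varphi$ reports ``no
runs'' on every infinite trace that begins with $u$. By $(*)$, none of these
traces satisfies $\varphi$. For the output $\top$, apply the same argument to
$\neg\varphi$. \qed
\end{proof}

\section{Related work}
\label{sec:related}

The logic, the automata, the monitor and the three results are due to Bauer,
K\"uster and Vegliach \cite{BKV}. They are also treated in Vegliach's thesis
\cite{Veg} and in a journal article \cite{BKV15}. Our numbering and our
comparisons refer to the arXiv version of \cite{BKV}; we have not examined the
proofs in the other two texts.

Undecidability results of this kind go back to work of Chomicki and Niwi\'nski
on temporal integrity constraints \cite{Cho,CN}. In \cite{BKV}, Post's
Correspondence Problem is reduced to a non-emptiness problem, and that problem
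to the prefix problem. The instance is stored in an interpreted predicate,
which must then keep its meaning at the next position, although the definition
of temporal structures there allows it to change. Our reduction also obtains
its hardness from a computable interpretation, here the familiar step-bounded
halting test. It uses no interpreted predicate, so it is valid whether or not
these may change.

The run of Lemma~\ref{lem:truth} is standard in the translation of LTL into
automata (cf.\ \cite{VW,BK}), and \cite{BKV} uses it for one inclusion of the
correctness theorem. The simplification lies in applying it directly to the
monitor. That the propositional tableau automaton has a unique fair run over
each word is also known. Preugschat and Wilke \cite[Proposition~2.7]{PW} state
this fact and trace it to notes of Michel. They deduce it from the semantic
characterisation of accepting runs in \cite[Theorem~5.37]{BK}. We argue in the
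opposite direction, and let the same argument pass through the quantifiers.
The $\U$-case of Lemma~\ref{lem:conflict} is a form of the known fact that the
expansion law and a fairness condition together determine the truth values of
a $\U$-formula (cf.\ \cite{KPR}). Separating an automaton from its dual by
playing two runs against each other is familiar from alternating automata
(cf.\ \cite{MS}).

Lebrun, Khoury and Hall\'e \cite{LKH} give an alternating automaton for a
logic with similar quantifiers and equality atoms. Their correctness proof
works with run trees and a disjunctive normal form for transitions. Gianola,
Montali and Winkler \cite{GMW} study anticipatory monitoring modulo theories,
over finite traces and with the help of SMT solving. Both papers concern
constructions different from the one considered here.

\section{Conclusions}
\label{sec:conc}

Table~\ref{tab:overview} compares the two routes to the three results. The
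lemma that we avoided, \cite[Lemma~3]{BKV}, now comes as a consequence. If
$\cA_{\varphi,v}$ has an accepting run over $w$, then $(w,v)\models\varphi$ by
Theorem~\ref{thm:correct}. The run of Lemma~\ref{lem:truth} is then accepting
too, and the two coincide by Lemma~\ref{lem:conflict}. So the states of an
accepting run consist of exactly the true formulae of the closure.

\begin{table}[htb]
\centering
\caption{Overview of the proofs.}
\label{tab:overview}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{5cm}|p{3.8cm}|}
\hline
\textbf{Result} & \textbf{In \cite{BKV}} & \textbf{Here}\\
\hline
Undecidability & Two reductions; structure depends on the instance
 & One reduction; sentence and structure fixed\\
\hline
Correctness & Nested induction on the meaning of accepting runs, and
construction of a run & Lemma~\ref{lem:truth}, and a shortest conflict
(Lemma~\ref{lem:conflict})\\
\hline
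Soundness & Uses both halves of the correctness proof
 & Uses Lemma~\ref{lem:truth} only\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{13}

\bibitem{BK}
C.~Baier and J.-P. Katoen.
\newblock {\em Principles of Model Checking}. MIT Press, 2008.

\bibitem{BKV}
A.~Bauer, J.-C. K\"uster, and G.~Vegliach.
\newblock From propositional to first-order monitoring.
\newblock arXiv:1303.3645, 2013.

\bibitem{BKV15}
A.~Bauer, J.-C. K\"uster, and G.~Vegliach.
\newblock The ins and outs of first-order runtime verification.
\newblock {\em Formal Methods in System Design}, 46(3):286--316, 2015.

\bibitem{BLS}
A.~Bauer, M.~Leucker, and C.~Schallhart.
\newblock Runtime verification for LTL and TLTL.
\newblock {\em ACM Trans. Softw. Eng. Methodol.}, 20(4):14, 2011.

\bibitem{Cho}
J.~Chomicki.
\newblock Efficient checking of temporal integrity constraints using bounded
history encoding.
\newblock {\em ACM Trans. Database Syst.}, 20(2):149--186, 1995.

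\bibitem{CN}
J.~Chomicki and D.~Niwi\'nski.
\newblock On the feasibility of checking temporal integrity constraints.
\newblock {\em J. Comput. Syst. Sci.}, 51(3):523--535, 1995.

\bibitem{GMW}
A.~Gianola, M.~Montali, and S.~Winkler.
\newblock Monitoring data-aware temporal properties (extended version).
\newblock arXiv:2605.14666, 2026.

\bibitem{KPR}
Y.~Kesten, A.~Pnueli, and L.~Raviv.
\newblock Algorithmic verification of linear temporal logic specifications.
\newblock In {\em Proc.\ ICALP}, volume 1443 of {\em LNCS}, pages 1--16.
Springer, 1998.

\bibitem{LKH}
Y.~Lebrun, R.~Khoury, and S.~Hall\'e.
\newblock An alternating automaton for first-order linear temporal logic.
\newblock Technical report, arXiv:1610.07080, 2016.

\bibitem{MS}
D.~E. Muller and P.~E. Schupp.
\newblock Alternating automata on infinite trees.
\newblock {\em Theor. Comput. Sci.}, 54:267--276, 1987.

\bibitem{PW}
S.~Preugschat and T.~Wilke.
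\newblock Effective characterizations of simple fragments of temporal logic
using Carton--Michel automata.
\newblock {\em Logical Methods in Computer Science}, 9(2), 2013.
arXiv:1303.5956.

\bibitem{VW}
M.~Y. Vardi and P.~Wolper.
\newblock Reasoning about infinite computations.
\newblock {\em Inf. Comput.}, 115(1):1--37, 1994.

\bibitem{Veg}
G.~Vegliach.
\newblock Monitoring of data-centric business rules and processes.
\newblock Master's thesis, Technische Universit\"at Wien, 2013.

\end{thebibliography}

\appendix
\section{Detailed proofs}

\noindent\textbf{Lemma~\ref{lem:truth}.}
Suppose $(w,v)\models\varphi$, and let
$\rho(i)=\{\psi\in\cl(\varphi)\mid(w^i,v)\models\psi\}$. Then $\rho$ is a
locally accepting run of $\cA_{\varphi,v}$ over $w$, and every clause of
$\spawn(\rho(i),w_i)$ contains some $\cA_{\psi,v'}$ with
$(w^i,v')\models\psi$.

\begin{proof}
The conditions on states and (R1)--(R3) hold by the semantics of atoms,
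$\neg$, $\wedge$ and $\X$, together with the equivalence of $\chi\U\eta$ and
$\eta\vee(\chi\wedge\X(\chi\U\eta))$. Also $\varphi\in\rho(0)$, so $\rho$ is a
run.

Let $\chi\U\eta\in\cl(\varphi)$ and $i\geq0$. Either $\chi\U\eta$ is false at
$i$, or $\eta$ is true at some $k\geq i$. In both cases $\rho$ visits
$F_{\chi\U\eta}$ at or after $i$, so $\rho$ is locally accepting.

Finally, let $\sigma$ be the event of $w_i$. A clause (S1) comes from a formula
$\forall\bx:p.\ \chi$ that is true at $i$, so
$(w^i,v[\bx\mapsto\bd])\models\chi$ for every $(p,\bd)\in\sigma$. A clause
(S2) comes from one that is false at $i$, so
$(w^i,v[\bx\mapsto\bd])\models\neg\chi$ for some $(p,\bd)\in\sigma$. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:conflict}.}
Accepting runs never conflict.

\begin{proof}
Otherwise, among all conflicts, for all automata and all traces, choose one on
a shortest formula $\psi$. Say $\psi\in\rho(i)$ and $\neg\psi\in\rho'(i)$, for
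runs over $w$ with valuation $v$. By (R1), $\psi$ is not an atom. It is not a
negation, since a conflict on $\neg\chi$ is a conflict on $\chi$.

Suppose $\psi=\forall\bx:p.\ \chi$. The clause (S2) of $\rho'$ gives an action
$(p,\bd)$ in the event of $w_i$ such that $\cA_{\neg\chi,v[\bx\mapsto\bd]}$
accepts $w^i$. By the clause (S1) of $\rho$ for the same action,
$\cA_{\chi,v[\bx\mapsto\bd]}$ accepts $w^i$ as well. The two accepting runs
conflict on the shorter formula $\chi$ at position $0$, which is impossible.

In the remaining cases the operands of $\psi$ lie in both closures, and by
minimality $\rho$ and $\rho'$ agree on them at every position. This rules out
$\psi=\chi\wedge\eta$ by the definition of states, and $\psi=\X\chi$ by (R2).

So $\psi=\chi\U\eta$. Consider any $j$ with $\psi\in\rho(j)$ and
$\psi\notin\rho'(j)$. By (R3) for $\rho'$, neither run has $\eta$ at $j$. By
(R3) for $\rho$, both runs then have $\chi$ at $j$, and $\psi\in\rho(j+1)$. By
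(R3) for $\rho'$ again, $\psi\notin\rho'(j+1)$. Starting from $j=i$, we obtain
$\psi\in\rho(j)$ and $\eta\notin\rho(j)$ for all $j\geq i$. Thus $\rho$ visits
$F_\psi$ only finitely often, although it is accepting. \qed
\end{proof}

\end{document}
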